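# Reinforcement Learning with Lasting Partnerships

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Cross reinforcement learners who keep their partners for an exponentially distributed time before being rematched, in the continuous-time, infinite-population limit. In a zero-sum game with a unique, completely mixed equilibrium, a permanent pair that starts away from equilibrium never approaches it. The same is true of aggregate play in a population rematched after every round. We prove that every rematching rate between these extremes gives convergence. For generic games of this kind, each initial state with finite logarithmic moments, other than a point mass, converges to a product of Dirichlet distributions whose means are the equilibrium strategies. The limit is explicit, does not depend on the rematching rate, and retains only one number from the initial state. For initial states with a bounded density, aggregate play approaches the set of Nash equilibria in every $N$-player harmonic game. Under a rank condition on payoffs the distribution again has a Dirichlet limit, and only in harmonic games can its logarithmic moments stay bounded.

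Keywords: Reinforcement Learning; Matching; Continuity Equation; Zero-Sum Games; Harmonic Games.

JEL classification: C72; C73.

## 1 Introduction

Mixed equilibria are hard to learn by reinforcement. When two players use the rule of Cross (1973) with small steps, their strategies follow the replicator dynamics (Börgers and Sarin, 1997). In a zero-sum game with a completely mixed equilibrium, these dynamics preserve a volume and have a constant of motion (Hofbauer and Sigmund, 1998). Almost every orbit therefore returns arbitrarily close to its starting point (Mertikopoulos et al., 2018). Legacci et al. (2024a, 2024b) have extended this recurrence to harmonic games, the $N$-player games of conflict that complement potential games in the decomposition of Candogan et al. (2011).

One might hope that a large and diverse population would do better. Lahkar and Seymour (2010, 2013) describe such a population by a continuity equation for the distribution of mixed strategies, with new partners drawn in every round. They prove convergence of the mean in negative definite games, but obtain only Lyapunov stability in zero-sum games. Their equation also says little about what an equilibrium population looks like, since every distribution with an equilibrium mean is stationary. The 2010 paper ends by proposing a more realistic scheme, in which agents stay together for a while and then change partners.

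We analyze that scheme when partnerships end at a constant rate $\lambda$. The outcome differs from both of the cases between which it interpolates. Consider a generic zero-sum game with a unique, completely mixed equilibrium $(p,q)$, and an initial state with finite logarithmic moments. Unless that state is a point mass, for every $0<\lambda<\infty$ the two populations converge to the Dirichlet distributions with parameters $\beta p$ and $\beta q$. The number $\beta$ solves one explicit equation. In particular, current aggregate play converges to the exact equilibrium, without any averaging over time. Point masses have to be excluded, because rematching identical agents changes nothing.

We also treat any number of players, for initial states that in addition have finite entropy. In every harmonic game, aggregate play approaches the set of Nash equilibria. Under a rank condition, the state converges to a product of Dirichlet distributions, whose parameters are weights of the kind used to define harmonic games. Under the same condition, no other game has a stationary state of this class.

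The mechanism is as follows. Partners who learn from each other become correlated. Their joint entropy does not change while they are together, because the replicator flow preserves volume. Separation discards the correlation and so raises the entropy. In a harmonic game the constant of motion bounds the entropy, so in the long run learning must stop creating correlation. We show that a population with a density can have this property only if its mean is an equilibrium.

Familiar ways of obtaining convergence in these games alter the agents. They may extrapolate their payoffs (Daskalakis and Panageas, 2019; Legacci et al., 2024b), be biased by mutation (Bauer et al., 2026), or be replaced by novices (Juul et al., 2013). The last two devices generally move the rest point away from equilibrium. Here the learning rule is unchanged, and an agent need not even know when her partner changes. Among studies of heterogeneous learning populations, Hopkins (1999) considers random matching, and Bielawski et al. (2025) find chaos in congestion games. McAvoy et al. (2022) compare stable pairs with fleeting encounters among gradient learners in repeated games. We know of no earlier theorem that derives convergence in zero-sum games from the duration of matches.

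Several of our tools are borrowed. The entropy argument is a form of Boltzmann's H-theorem (see Villani, 2002). Identifying a distribution from the preservation of independence goes back to Kac (1939). Kerner (1957) postulated Gibbs ensembles for conservative Lotka–Volterra systems, and Hofbauer and Imhof (2009) found Dirichlet invariant laws for certain replicator processes with aggregate shocks. Our tail estimate combines an identity in the style of Jarzynski (1997), the use of boundary invariant measures in persistence theory (Benaïm, 2018), and the drift argument of Hajek (1982).

Section 2 sets out the model and Section 3 states the theorems. Section 4 contains the entropy argument, Section 5 identifies the possible limits, and Section 6 proves convergence. Section 7 gives examples and Section 8 concludes. Three lemmas are proved in the appendix.

## 2 The Continuity Equation with Partnerships

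There are $N\ge2$ populations. Agents in population $k$ have $n_k\ge 2$ actions and carry mixed strategies in the simplex $\Delta^k$. Let $X=\prod_k\Delta^k$. The vector of payoffs to the actions of player $k$ is $u^k(x^{-k})\in\mathbb R^{n_k}$, which is multilinear in the strategies of the others.

We write $e$ for a vector of ones, $e_i$ for the standard basis vectors, $\langle\phi\mid Q\rangle=\int\phi\,dQ$, and $\|\cdot\|$ for the total variation norm. Convergence of measures is weak unless we say otherwise.

### 2.1 Matching and updating

Agents live in groups containing one member of each population. In a period of length $\tau$, each group plays once. An agent with strategy $z$ who chooses action $i$ and receives payoff $u$ moves to $z+\tau u(e_i-z)$. This is the Cross rule. Its expected motion is the replicator dynamics

$$\dot x^k=V^k(x):=G(x^k)\,u^k(x^{-k}),\qquad G(z)=\operatorname{diag}(z)-zz^{T}.\tag{1}$$

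The rule needs payoffs in $[0,1]$. Adding a constant to payoffs leaves (1) unchanged, and a common positive factor only rescales time, so we allow arbitrary payoffs. Let $\varphi_t$ be the flow of (1), and $\varphi_tQ$ the image of a measure $Q$ under it.

After playing, each group dissolves with probability $\lambda\tau$, and the released agents form new groups at random. The state is now the distribution $Q_t$ on $X$ of the strategy profile in a group. Its marginals $P^k_t$ describe the separate populations, and their means $\mu_t=(\mu^k_t)_k$ describe aggregate play. New groups have distribution $\Pi Q_t:=\bigotimes_kP^k_t$. Expanding to first order in $\tau$, as in Lahkar and Seymour (2010), gives

$$\frac{d}{dt}\langle\phi\mid Q_t\rangle=\langle V\cdot\nabla\phi\mid Q_t\rangle+\lambda\langle\phi\mid \Pi Q_t-Q_t\rangle .\tag{2}$$

This equation is our model. Unless stated otherwise, $0<\lambda<\infty$.

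### 2.2 Solutions

By a solution we mean a solution of the integral form of (2),

$$Q_t=e^{-\lambda t}\varphi_tQ_0+\int_0^t\lambda e^{-\lambda s}\,\varphi_s\Pi Q_{t-s}\,ds .\tag{3}$$

Since $\|\Pi Q-\Pi Q'\|\le N\|Q-Q'\|$, Picard iteration converges in total variation, uniformly on bounded time intervals, to a unique solution. It is weakly continuous and can be restarted at any time. Applying $\varphi_{-t}$ to (3) and differentiating gives $\frac{d}{dt}\varphi_{-t}Q_t=\lambda\varphi_{-t}(\Pi Q_t-Q_t)$. Hence

$$\|Q_{t+s}-\varphi_sQ_t\|\le\lambda\int_t^{t+s}\|Q_r-\Pi Q_r\|\,dr.\tag{4}$$

It is useful to follow a *tagged agent* of population $k$. Her group's profile $x(t)$ starts with law $Q_0$ and moves according to (1). At the times of a Poisson process of rate $\lambda$, the component $x^{-k}$ is redrawn from $\bigotimes_{l\ne k}P^l_t$. Conditioning on the last jump gives a linear integral equation for the law of $x(t)$. It has a unique solution, and by (3) this is $Q_t$.

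A single population playing a symmetric two-player game is a special case. Take $N=2$, the same payoff function for both players, and $Q_0=P_0\otimes P_0$. Uniqueness gives $P^1_t=P^2_t$.

### 2.3 Scores

Let $E^k=\{a\in\mathbb R^{n_k}:e\cdot a=0\}$ and $E=\prod_kE^k$. Each interior strategy is $x^k=\sigma(a^k)$ for a unique *score* $a^k\in E^k$, where $\sigma_i(a)=e^{a_i}/\sum_je^{a_j}$. In scores, (1) becomes

$$\dot a^k=v^k(x^{-k}),\tag{5}$$

where $v^k$ is the orthogonal projection of $u^k$ on $E^k$. Since $v^k$ does not depend on $a^k$, the flow preserves Lebesgue measure on $E$. Densities are taken with respect to this measure unless we say otherwise.

A state $Q$ is *admissible* if $\langle|\ln x^k_i|\mid Q\rangle<\infty$ for all $k$ and $i$. Equivalently, it is concentrated on the interior of $X$ and $\langle|a|\mid Q\rangle<\infty$. It is *diffuse* if it is admissible and has a density $f$ with $\int f\ln^+f<\infty$. Any finite mixture of interior profiles is admissible, and any state with a bounded density on $X$ is diffuse. Solutions preserve admissibility, because a tagged agent's score moves at bounded speed.

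Let $W^k\subseteq E^k$ be the span of the differences between values of $v^k$. The game is *regular* if $W^k=E^k$ for all $k$. This says that the payoff difference between two distinct mixed strategies always depends on what the other players do.

## 3 Zero-Sum and Harmonic Games

Given positive weights $m=(m^k_i)$, put $|m^k|=\sum_im^k_i$ and

$$L^k_m(x^k)=-\sum_im^k_i\ln x^k_i,\qquad L_m=\sum_kL^k_m .$$

In scores, $L^k_m$ is strictly convex, has gradient $|m^k|x^k-m^k$, and lies between two positive multiples of $1+|a^k|$. Its rate of change along (1) is

$$g^k_m(x)=\big(|m^k|x^k-m^k\big)\cdot v^k(x^{-k}),$$

which is continuous on all of $X$. The weights are *harmonic* if

$$\sum_kg^k_m\equiv0,\tag{6}$$

and the game is harmonic if it has such weights. This is the definition in Legacci et al. (2024b), extended multilinearly to mixed profiles. The *centre* $p^k=m^k/|m^k|$ is then a completely mixed Nash equilibrium, since putting $x^{-k}=p^{-k}$ in (6) gives $v^k(p^{-k})=0$.

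Following a tagged agent shows that $\frac{d}{dt}\langle L^k_m\mid Q_t\rangle=\langle g^k_m\mid Q_t\rangle$. For harmonic weights and admissible $Q_0$, therefore,

$$\langle L_m\mid Q_t\rangle=\langle L_m\mid Q_0\rangle\quad\text{for all }t,\qquad \sup_t\langle|a|\mid Q_t\rangle<\infty.\tag{7}$$

Let $D_m=\bigotimes_k\operatorname{Dir}(m^k)$ be the product of Dirichlet distributions with parameters $m^k$. Its mean is the centre, and its density in scores is $e^{-L_m}/Z_m$ for a constant $Z_m$. Thus $D_m$ is invariant under $\varphi_t$ exactly when $m$ is harmonic.

Our main example is the two-player zero-sum game $u^1(y)=Ay$, $u^2(x)=-A^Tx$ with a completely mixed equilibrium $(p,q)$. For $m=(\beta p,\beta' q)$,

$$g^1_m+g^2_m=(\beta-\beta')\,(x-p)\cdot A(y-q),\tag{8}$$

so the game is harmonic. It is regular exactly when its equilibrium is unique. Indeed, $Aq$ is a multiple of $e$, so $\xi\in E^1$ is orthogonal to $W^1$ exactly when $A^T\xi=0$. This holds exactly when $p+\varepsilon\xi$ is optimal for small $\varepsilon$. The same reasoning applies to player 2. In the regular case $n_1=n_2=:n$, each $v^k$ restricts to an isomorphism $E^{-k}\to E^k$, and by (8) the harmonic weights are exactly the pairs $(\beta p,\beta q)$ with $\beta>0$.

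### 3.1 The two extreme matching schemes

If $\lambda=0$, each group stays on its level set of $L_m$. No group approaches the centre unless it starts there.

Rematching in every round corresponds formally to $\lambda=\infty$. Each agent then faces the population means, so $P^k_t$ is the translate of $P^k_0$ in scores by a vector $C^k(t)$ with $\dot C^k=v^k(\mu^{-k}_t)$. This is the distributional replicator dynamics of Lahkar and Seymour. Their Lyapunov function gives the following.

**Proposition 3.1** *Consider a harmonic game with centre $p$ and an admissible initial state with $\mu_0\ne p$. Under rematching in every round, $\inf_t|\mu_t-p|>0$.*

*Proof.* The function $\Phi(C)=\sum_k\int L^k_m(\sigma(a+C^k))\,P^k_0(da)$ is strictly convex and has compact level sets. Its gradient at $C(t)$ has components $|m^k|(\mu^k_t-p^k)$, so (6) shows that $\Phi(C(t))$ is constant. This level set does not contain the minimizer, and the gradient is therefore bounded away from zero on it. ■

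### 3.2 Convergence at intermediate rates

For a zero-sum game with a unique, completely mixed equilibrium, consider the condition

$$\sum_{j\in J}(A_{ij}-A_{i'j})\,q_j\ne0\quad\text{for all } i\ne i'\text{ and all }\emptyset\ne J\subsetneq\{1,\dots,n\}.\tag{9}$$

It holds on an open and dense subset of such games. For density, add to $A$ a small matrix $Z$ with $Zq=0$. This leaves $q$ unchanged, and each sum in (9) is a nonconstant affine function of $Z$.

Let $\Psi$ denote the digamma function.

**Theorem 3.2** *Consider a two-player zero-sum game with a unique equilibrium $(p,q)$, which is completely mixed. Let $0<\lambda<\infty$ and let $Q_0$ be admissible. Suppose that either*

1. *the support of $P^1_0$ or of $P^2_0$ spans $\mathbb R^n$; or*
2. *$Q_0$ is not a point mass and (9) holds.*

*Then*

$$Q_t\to\operatorname{Dir}(\beta p)\otimes\operatorname{Dir}(\beta q)\qquad\text{and}\qquad\mu_t\to(p,q)\qquad\text{as }t\to\infty,$$

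*where $\beta$ is the unique positive solution of*

$$2\Psi(\beta)-\sum_ip_i\Psi(\beta p_i)-\sum_jq_j\Psi(\beta q_j)=-\Big\langle\sum_ip_i\ln x_i+\sum_jq_j\ln y_j\;\Big|\;Q_0\Big\rangle .\tag{10}$$

A point mass remains a point mass and follows (1), so the exception in case 2 cannot be removed.

**Theorem 3.3** *Consider an $N$-player harmonic game. Let $0<\lambda<\infty$ and let $Q_0$ be diffuse.*

1. *Every limit point of $\mu_t$ is a completely mixed Nash equilibrium.*
2. *If the game is regular, then $Q_t\to D_m$, where $m$ is the unique system of harmonic weights such that*

$$\langle L_{m'}\mid D_m\rangle=\langle L_{m'}\mid Q_0\rangle\quad\text{for all harmonic }m'.\tag{11}$$

Among regular games, the harmonic ones are the only games in which diffuse populations can settle in this way.

**Theorem 3.4** *Consider any regular game, and let $0<\lambda<\infty$. The diffuse stationary states are exactly the $D_m$ with $m$ harmonic. If the game is not harmonic, then $\langle|a|\mid Q_t\rangle\to\infty$ for every diffuse $Q_0$.*

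## 4 Entropy and Correlation

Let $\rho$ be a measure on $E$ or $E^k$ with mass $|\rho|\le1$ and finite first moment. If it has density $f$, put

$$\mathcal H(\rho)=\int f\ln\frac{f}{|\rho|},$$

with $\mathcal H(0)=0$. If it has no density, put $\mathcal H(\rho)=\infty$. For a probability measure this is minus the entropy. Let $I(Q)$ be the relative entropy of $Q$ with respect to $\Pi Q$. We use three standard facts.

* **(H1)** $\mathcal H$ is invariant under $\varphi_t$. It is convex and positively homogeneous, and so is subadditive over sums and integrals of measures.
* **(H2)** If $\rho$ has marginals $\rho^k$, then $\mathcal H(\rho)=\sum_k\mathcal H(\rho^k)+|\rho|\,I(\rho/|\rho|)$. Also $I(Q)\ge\frac12\|Q-\Pi Q\|^2$ (Pinsker's inequality).
* **(H3)** Always $\mathcal H(\rho)\le\int f\ln^+f+1$. On a family with bounded first moments, $\mathcal H$ is weakly lower semicontinuous and $\mathcal H(\rho)\ge\int f\ln^+f-C_0$ for a constant $C_0$.

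For (H3), write $\int f\ln f$ as the relative entropy with respect to the finite measure $e^{-\sqrt{|a|}}da$, minus $\int\sqrt{|a|}\,d\rho$.

Call a state $Q$ *persistently independent* if it has a density on $E$ and $\varphi_sQ$ is a product measure for every $s\ge0$. The next lemma holds in every game.

**Lemma 4.1** *Let $Q_0$ be diffuse. Suppose that $t_j\to\infty$, $Q_{t_j}\to Q$, and $\langle|a|\mid Q_{t_j}\rangle$ is bounded. Then $Q$ is persistently independent.*

*Proof.* Start the Picard iteration for (3) from $\varphi_tQ_0$. By (H1) and (H2), every iterate has $\mathcal H\le\mathcal H(Q_0)$. The first moments of the iterates are uniformly bounded on bounded time intervals, so (H3) gives $\mathcal H(Q_t)\le\mathcal H(Q_0)$. In particular $\mathcal H(\Pi Q_t)$ is locally bounded, and $Q$ has a density. Put

$$\zeta(t)=e^{-\lambda t}\mathcal H(Q_0)+\int_0^t\lambda e^{-\lambda s}\,\mathcal H(\Pi Q_{t-s})\,ds .$$

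By (3), (H1) and (H2), $\zeta(t)\ge\mathcal H(Q_t)=\mathcal H(\Pi Q_t)+I(Q_t)$. Hence, almost everywhere,

$$\dot\zeta=\lambda\big(\mathcal H(\Pi Q_t)-\zeta\big)\le-\lambda I(Q_t).$$

By (H3), $\zeta(t_j)$ is bounded below. So $\int_0^\infty I(Q_t)\,dt<\infty$, and Pinsker's inequality gives

$$\int_t^{t+1}\|Q_r-\Pi Q_r\|\,dr\to0 .\tag{12}$$

By (4), $Q_{t_j+s}\to\varphi_sQ$ for each $s\ge0$. The map $\Pi$ is weakly continuous and the norm is weakly lower semicontinuous. Fatou's lemma and (12) therefore give $\varphi_sQ=\Pi\varphi_sQ$ for almost every $s$, and continuity extends this to every $s\ge 0$. ■

This proof does not cover a population that starts with finitely many types. Such a population has atoms at all times, so $\mathcal H(Q_t)$ is always infinite. However, the random lengths of partnerships create a subpopulation with a density, and contact with it spreads that property to the others. Appendix A.1 uses this to prove the following.

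**Lemma 4.2** *In case 1 of Theorem 3.2, every limit point of $Q_t$ as $t\to\infty$ is persistently independent.*

Case 2 reduces to case 1 by the next lemma, proved in Appendix A.2.

**Lemma 4.3** *In case 2 of Theorem 3.2, the support of $P^1_t$ spans $\mathbb R^n$ for some $t>0$.*

## 5 Rest Points

**Proposition 5.1** *In any game, let $Q$ be persistently independent, with mean $\mu$.*

1. *If $W^k\ne\{0\}$, then $v^k(\mu^{-k})=0$.*
2. *If the game is regular, then $Q=D_m$ for some harmonic weights $m$.*

*Proof.* Fix $k$. Let $\mathbb E_t$ denote expectation under $\varphi_tQ$, let $\mu(t)$ be the mean of this measure, and let $f_t$ be the density of $a^k$. Independence and multilinearity give

$$\frac{d}{dt}\mathbb E_t\,e^{\mathrm i\xi\cdot a^k}=\mathrm i\,\xi\cdot v^k(\mu^{-k}(t))\;\mathbb E_t\,e^{\mathrm i\xi\cdot a^k}.$$

Therefore

$$f_t(a)=f_0(a-C(t)),\qquad C(t)=\int_0^tv^k(\mu^{-k}(s))\,ds.\tag{13}$$

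Next take smooth, compactly supported functions $\phi(a^k)$ and $\psi(a^{-k})$. Their covariance is zero at all times. Writing a dot for the derivative along (5), we obtain

$$\operatorname{Cov}_t(\dot\phi,\psi)+\operatorname{Cov}_t(\phi,\dot\psi)=0 .$$

The first term is $\mathbb E_t[w\cdot\nabla\phi]$, where $w=\operatorname{Cov}_t(v^k,\psi)$. In the second term, $\dot\psi=\sum_{l\ne k}\nabla_l\psi\cdot v^l$ is linear in $x^k$. Hence $\mathbb E_t[\dot\psi\mid a^k]-\mathbb E_t\dot\psi=-c\cdot x^k$ for a vector $c$ with $c\cdot\mu^k(t)=0$. As $\phi$ is arbitrary,

$$w\cdot\nabla f_t=-\big(c\cdot\sigma(a)\big)f_t\tag{14}$$

in the sense of distributions.

Every $w\in W^k$ arises from some $\psi$. Indeed, the vectors that arise form a subspace of $W^k$. If $\xi$ is orthogonal to this subspace, then $\xi\cdot v^k$ is almost surely constant. It is a polynomial in $x^{-k}$ and the law has a density, so it is constant everywhere. Thus $\xi$ is orthogonal to $W^k$.

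*Part 1.* Fix $w\in W^k\setminus\{0\}$ and $t>0$. Let $c$ and $c'$ be the vectors in (14) at times $0$ and $t$, and write $C=C(t)$. By (13),

$$\frac{\sum_ic'_ix_ie^{C_i}}{\sum_ix_ie^{C_i}}=c\cdot x$$

for almost every $x=\sigma(a)$ with $f_0(a)>0$. After clearing the denominator this is a polynomial identity, so it holds on all of $\Delta^k$. At the vertices it gives $c'=c$. At the midpoints of the edges it then gives

$$(c_i-c_j)(e^{C_i}-e^{C_j})=0\quad\text{for all }i,j .$$

The vector $c$ is not a multiple of $e$. Otherwise $c\cdot\mu^k=0$ would force $c=0$, and the probability density $f_0$ would be invariant under translation along $w$. The pairs $\{i,j\}$ with $c_i\ne c_j$ therefore form a connected graph on the actions. So all the $C_i$ are equal, and $C(t)=0$ because $C(t)\in E^k$. Differentiating at $t=0$ proves part 1.

*Part 2.* Apply (14) to a basis of $E^k$. This gives $\nabla f_0=-f_0\,M\sigma(a)$ for a linear map $M:\mathbb R^{n_k}\to E^k$. Repeated differentiation shows that $f_0$ has locally integrable derivatives of all orders, so it is smooth. It solves a linear differential equation along each line, so it is everywhere positive.

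The Hessian of $-\ln f_0$ is $MG(x)$. This matrix is thus symmetric for interior $x$, and by continuity for all $x\in\Delta^k$. At $x=\frac12(e_i+e_j)$ we have $G(x)=\frac14(e_i-e_j)(e_i-e_j)^T$, so each $e_i-e_j$ is an eigenvector of $M$. The relation $(e_i-e_j)+(e_j-e_l)=e_i-e_l$ shows that the eigenvalues have a common value $\beta$.

It follows that $Mx=\beta x-m^k$ on $\Delta^k$ for some vector $m^k$, and $\beta=e\cdot m^k$ because $Mx\in E^k$. Hence $f_0$ is proportional to $\prod_i\sigma_i(a)^{m^k_i}$. This Dirichlet kernel is integrable only if every $m^k_i$ is positive. So $Q=D_m$. The proof of part 1 shows that $\varphi_tQ=Q$, so $m$ is harmonic. ■

*Proof of Theorem 3.3, part 1.* Any limit point $\mu$ of $\mu_t$ is the mean of a limit point $Q$ of $Q_t$. By (7) and Lemma 4.1, $Q$ is persistently independent. In particular $\mu$ is interior. If $W^k\ne\{0\}$, Proposition 5.1 gives $v^k(\mu^{-k})=0$. If $W^k=\{0\}$, then $v^k$ is constant, and it vanishes at the centre. So at $\mu$ every player is indifferent among all her actions. ■

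*Proof of Theorem 3.4.* For harmonic $m$, the state $D_m$ is a diffuse product measure invariant under the flow, so it solves (3). Conversely, Lemma 4.1 and Proposition 5.1 show that any diffuse stationary state has this form. Finally, let $Q_0$ be diffuse and suppose that $\langle|a|\mid Q_t\rangle$ is bounded along a sequence $t_j\to\infty$. The same two results, applied to a convergent subsequence, produce harmonic weights. ■

## 6 Limiting Distributions

In a regular harmonic game we now know that all limit points are Dirichlet products. To identify the parameters, we must pass to the limit in (7). The difficulty is that a vanishing minority of agents, ever closer to the boundary of the simplex, could carry a fixed share of $\langle L_m\mid Q_t\rangle$. Appendix A.3 shows that partners drawn from a nearly stationary population push such agents back towards the interior. This gives the following estimate.

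**Lemma 6.1** *Let $m$ be harmonic weights of a regular game. There are neighbourhoods $\mathcal U$ of $D_m$ and $\mathcal B$ of $m$, and constants $\kappa,C_1>0$, with the following property. If an admissible solution has $Q_r\in\mathcal U$ for $s\le r\le t$, then for all $k$, all $m'\in\mathcal B$ and all $R>0$,*

$$\big\langle(L^k_{m'}-2R)_+\mid Q_t\big\rangle\le\big\langle(L^k_{m'}-R-\kappa(t-s))_+\mid Q_s\big\rangle+\frac{C_1}{R}.\tag{15}$$

**Proposition 6.2** *In a regular harmonic game, let $Q_0$ be admissible and suppose that every limit point of $Q_t$ is persistently independent. Then $Q_t\to D_m$, where $m$ is the unique system of harmonic weights satisfying (11).*

*Proof.* Suppose that $Q_{t_j}\to Q$ and $m'$ is harmonic. The function $\min(L^k_{m'},R)$ is continuous on $X$, so (7) gives

$$\lim_{R\to\infty}\lim_{j\to\infty}\sum_k\big\langle(L^k_{m'}-R)_+\mid Q_{t_j}\big\rangle=\langle L_{m'}\mid Q_0\rangle-\langle L_{m'}\mid Q\rangle .\tag{16}$$

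By Proposition 5.1, the limit points form a compact set of states $D_m$ with $m$ harmonic. Dirichlet parameters are continuous functions of the first two moments, so $m\mapsto D_m$ is a homeomorphism onto its image. Choose a limit point $D_m$ at which $\mathcal H$ is smallest, and apply Lemma 6.1 to it.

Suppose that $Q_t$ does not converge to $D_m$. Fix a metric for weak convergence, and consider the exits of $Q_t$ from a small ball around $D_m$. We obtain times $s_j<t_j$ tending to infinity such that

$$Q_{s_j}\to D_m,\qquad Q_r\in\mathcal U\text{ for }s_j\le r\le t_j,\qquad Q_{t_j}\to D_{m'},$$

where $m'\in\mathcal B$ is harmonic and $m'\ne m$. Together, (15) and (16) give $\langle L_{m'}\mid D_m\rangle\le\langle L_{m'}\mid D_{m'}\rangle$. The relative entropy of $D_m$ with respect to $D_{m'}$ is then

$$\mathcal H(D_m)+\langle L_{m'}\mid D_m\rangle+\ln Z_{m'}\le\mathcal H(D_m)-\mathcal H(D_{m'})\le0 .$$

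This is impossible for distinct measures. Hence $Q_t\to D_m$.

Now fix $s$ with $Q_r\in\mathcal U$ for all $r\ge s$. Letting $t\to\infty$ in (15) gives $\limsup_t\langle(L^k_m-2R)_+\mid Q_t\rangle\le C_1/R$. Every $L^k_{m'}$ is at most a constant multiple of $L^k_m$. The left side of (16) therefore vanishes for all harmonic $m'$, which proves (11).

If harmonic weights $m$ and $\tilde m$ both satisfy (11), then $\langle L_{\tilde m}-L_m\mid D_m-D_{\tilde m}\rangle=0$. This quantity is the sum of the two relative entropies between $D_m$ and $D_{\tilde m}$, so $m=\tilde m$. ■

*Proof of Theorem 3.3, part 2.* Combine (7), Lemma 4.1 and Proposition 6.2. ■

*Proof of Theorem 3.2.* In case 1, combine Lemma 4.2 with Proposition 6.2. The harmonic weights are the pairs $(\beta p,\beta q)$, and the mean of $-\ln x_i$ under $\operatorname{Dir}(\beta p)$ is $\Psi(\beta)-\Psi(\beta p_i)$. So (11) is equivalent to (10). In case 2, restart at the time given by Lemma 4.3. By (7), this does not change the right side of (10). ■

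## 7 Simple Examples

### 7.1 Matching Pennies

Let $z\approx0.161$ solve $z(1-z)=e^{-2}$. In each population, let a fraction $\alpha\in(0,1)$ play Heads with probability $z$, and let the rest play it with probability $1-z$. Form the first pairs at random, and suppose that $\alpha\ne\frac12$.

With permanent partners, all pairs lie on one closed orbit of (1), and aggregate play is periodic. With rematching in every round, aggregate play stays away from equilibrium by Proposition 3.1. In neither case does it converge to equilibrium.

For $0<\lambda<\infty$, Theorem 3.2 applies. Equation (10) reads $\Psi(\beta)-\Psi(\beta/2)=1$, whose solution is $\beta=2$. In each population, the probability of Heads therefore becomes uniformly distributed on $[0,1]$. This holds however small the initial minority is.

### 7.2 Rock–Paper–Scissors

Let one population play the symmetric game

$$A=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}.$$

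The difference of two rows is a permutation of $\pm(1,1,-2)$, so (9) holds. Every admissible $P_0$ other than a point mass thus converges to $\operatorname{Dir}(\beta/3,\beta/3,\beta/3)$, where

$$\Psi(\beta)-\Psi(\beta/3)=-\tfrac13\langle\ln(x_1x_2x_3)\mid P_0\rangle .$$

In the limit, pairs continue to move along replicator orbits. It is the distribution of their strategies that comes to rest.

## 8 Discussion and Conclusion

The duration of partnerships can decide whether a population of reinforcement learners reaches equilibrium. Under the hypotheses of Theorem 3.2, rematching in every round is a singular case: it prevents convergence, while any positive and finite mean duration produces it.

Lasting partnerships also sharpen the prediction about individual behaviour. With rematching in every round, any distribution with the equilibrium mean can persist. Theorem 3.2 replaces this infinite-dimensional family by a family with one parameter. For example, it predicts that the covariance matrix of mixed strategies in the first population tends to $G(p)/(\beta+1)$.

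The results have limits. They concern equation (2), in which the population has already become infinite and the learning step has vanished. They assume exponential durations and give no rate of convergence. They also do not cover zero-sum games without a completely mixed equilibrium. The entropy bound is unavailable in those games, because the scores of unused actions can diverge, and we leave their convergence open.

## A Appendix

We use repeatedly the fact that a $C^1$ map of a Euclidean space to itself carries a measure with a density to a measure with a density, provided its Jacobian is nonzero almost everywhere for that measure.

### A.1 Proof of Lemma 4.2

Assume that the support of $P^2_0$ spans $\mathbb R^n$, and put $d=n-1$. By (7), the first moments of $P^k_t$ are bounded uniformly in $t$.

**Step 1: one partnership.** Let an agent of population $j$ with strategy $x\in\Delta^j$ meet a partner with score $b$. We allow $x$ to lie on the boundary. After time $s$, let $B_s(x,b)$ be the partner's score, and let $\Gamma_s(x,b)=\int_0^sv^j\,dr$ along the orbit. For interior $x$, this integral is the change in the agent's own score. Define the continuous function

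$$\mathcal J^j_s(x,b)=\min\big\{|\det D_bB_s|,\;|\det D_b\Gamma_s|\big\}.$$

Both determinants are real analytic in $s$. Moreover $D_bB_0$ is the identity, and $D_b\Gamma_s=s\,v^jG(\sigma(b))+O(s^2)$, whose leading coefficient is invertible by regularity. So for every $(x,b)$, the zeros of $s\mapsto\mathcal J^j_s(x,b)$ are isolated.

**Step 2: a density appears.** We show that $P^1_t$ has a nonzero absolutely continuous part for all small $t>0$.

Draw times $0<t_0<\dots<t_d<t$ uniformly, and profiles $z,z_0,\dots,z_d$ independently from $Q_0$. Let an agent of population 1 start in the pair $z$ and take the partner $(\varphi_{t_i}z_i)^2$ at time $t_i$. Since $Q_r\ge e^{-\lambda r}\varphi_rQ_0$, the tagged-agent description shows that $P^1_t$ dominates a positive multiple of the law of her final score.

That score is a smooth function of the times. If $y_i$ is the second component of $z_i$, its derivative with respect to $t_i$ is

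$$v^1(y_{i-1})-v^1(y_i)+O(t),\qquad 1\le i\le d,$$

uniformly in the profiles. With positive probability $y_0,\dots,y_d$ are linearly independent, and then these $d$ leading terms form a basis of $E^1$. On an event of positive probability their determinant is bounded away from zero. For small $t$ the Jacobian is nonzero on that event, which proves the claim.

**Step 3: the singular mass vanishes.** Let $\eta^k(t)$ be the mass of the singular part of $P^k_t$. Consider the pairs formed at time $r$ in which at least one member comes from the absolutely continuous part. By Step 1 and Fubini's theorem, for almost every $s$ both members have absolutely continuous laws at time $r+s$. A second use of Fubini's theorem and (3) give, for almost every $t$,

$$\eta^k(t)\le\eta(t):=e^{-\lambda t}+\int_0^t\lambda e^{-\lambda(t-r)}\eta^1(r)\eta^2(r)\,dr .$$

Thus $\dot\eta\le\lambda(\eta^2-\eta)$ almost everywhere. Step 2 gives $\eta(t)<1$ for $t>0$, so $\eta(t)\to0$. By (3), the singular mass of $Q_t$ also tends to zero.

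We may therefore restart at a later time and assume that $Q_0\ge F_0$, where $F_0$ has mass at least $0.99$ and a bounded, compactly supported density.

**Step 4: a subpopulation of almost full mass.** Choose a closed ball $K$ in score space with $P^k_t(K^c)\le\frac1{24}$ for all $k,t$. Choose $s^*$ with $e^{-\lambda s^*}\le\frac1{24}$. The function

$$(x,b)\mapsto\lambda\operatorname{Leb}\{s\in[0,s^*]:\mathcal J^j_s(x,b)\le\delta\}$$

is upper semicontinuous on the compact set $\Delta^j\times K$, and decreases to zero as $\delta\downarrow0$. By Dini's theorem we can fix $\delta>0$ so that it is at most $\frac1{24}$ for both $j$. Let $\chi^j_s(x,b)$ be the indicator of the conditions $s\le s^*$, $b\in K$ and $\mathcal J^j_s(x,b)>\delta$.

Define measures $F_t$ and $F'_t$ by

$$F_t=e^{-\lambda t}\varphi_tF_0+\int_0^t\lambda e^{-\lambda s}\varphi_s\big(\rho^1_{t-s}\otimes\rho^2_{t-s}\big)\,ds,$$

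$$F'_t=\sum_{j=1}^2\int_0^t\lambda e^{-\lambda s}\varphi_s\Big[\chi^j_s\cdot\big((P^j_{t-s}-\rho^j_{t-s})\otimes\rho^{-j}_{t-s}\big)\Big]ds,$$

where $\rho^1_t,\rho^2_t$ are the marginals of $F_t+F'_t$. Picard iteration from $\rho=0$ converges in total variation. Comparison with (3) shows inductively that all terms are nonnegative and $F_t+F'_t\le Q_t$.

Let $\epsilon(t)=1-|F_t+F'_t|$. Counting mass gives

$$\epsilon(t)=e^{-\lambda t}\epsilon(0)+\int_0^t\lambda e^{-\lambda s}\big[\epsilon(t-s)^2+\omega(t-s,s)\big]ds,$$

where $\omega(r,s)$ is the mass removed by the two indicators $\chi^j_s$ from pairs formed at time $r$. We have $\omega(r,s)\le2\epsilon(r)$. The choices of $K$, $s^*$ and $\delta$ also give $\int_0^\infty\lambda e^{-\lambda s}\omega(r,s)\,ds\le\epsilon(r)/4$.

Put $\Lambda(t)=\lambda\int_0^t\epsilon$. The first bound on $\omega$ gives $\epsilon(t)\le0.01+3\Lambda(t)$. Integrating the mass equation and using the second bound,

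$$\Lambda\le0.01+(0.26+3\Lambda)\Lambda .$$

This inequality fails at $\Lambda=0.02$. Since $\Lambda$ is continuous and starts at zero, it stays below $0.02$. So $\epsilon$ is integrable, and

$$\|Q_t-F_t\|\le e^{-\lambda t}+2\int_0^t\lambda e^{-\lambda s}\epsilon(t-s)\,ds\to0 .\tag{17}$$

**Step 5: entropy of the subpopulation.** For fixed $x$ and $s\le s^*$, consider the maps $B_s(x,\cdot)$ and $\Gamma_s(x,\cdot)$ on the set where $\chi^j_s=1$. Their first and second derivatives are uniformly bounded on $K$, and their Jacobians exceed $\delta$ in modulus on this set. By Taylor's formula, distinct points of the set with the same image are a uniform distance apart. Each map is therefore at most $M_0$-to-one there, with $M_0$ independent of $x$ and $s$.

The function $\vartheta(r)=r\ln^+r$ is convex, so $\vartheta(\sum_{i\le M_0}r_i)\le\sum_ir_i\ln^+(M_0r_i)$. Let $f$ be a sub-probability density, and let $\tilde f$ be the density of the image of $\chi^j_sf$ under either map. The change of variables formula gives

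$$\int\vartheta(\tilde f)\le\int\vartheta(f)+\ln^+(M_0/\delta).$$

Put $h(t)=\mathcal H(\rho^1_t)+\mathcal H(\rho^2_t)$. Integrate the last bound over $x$ with respect to $P^j-\rho^j$, which has mass $\epsilon$. By (H1), (H3) and translation invariance, the marginals of $F'_t$ satisfy

$$\sum_k\mathcal H\big((F'_t)^k\big)\le\int_0^t\lambda e^{-\lambda s}\big[\epsilon\,(2h+C_2)\big](t-s)\,ds$$

for a constant $C_2$. By (H3) we can take $C_2$ so large that $\tilde h=h+C_2\ge0$.

By (H2), $\mathcal H(\rho^1\otimes\rho^2)=(1-\epsilon)h$. Write $\iota(t)=|F_t|\,I(F_t/|F_t|)$. Applying (H1) and (H2) to $F_t$, and adding the bound for $F'_t$, we find

$$\tilde h(t)+\iota(t)\le\zeta(t):=e^{-\lambda t}\big(\mathcal H(F_0)+C_2\big)+\int_0^t\lambda e^{-\lambda s}\big[(1+\epsilon)\tilde h\big](t-s)\,ds .$$

These quantities are finite. Indeed, the same estimate relates successive Picard iterates. With $1+\epsilon\le2$, it gives by induction $\tilde h(t)\le(|\mathcal H(F_0)|+C_2)e^{\lambda t}$ for every iterate, and (H3) carries this bound to the limit.

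It follows that $\dot\zeta\le\lambda(\epsilon\zeta-\iota)$ almost everywhere. Since $\epsilon$ is integrable and $\zeta\ge0$, the function $\zeta$ is bounded and $\iota$ is integrable.

Thus $h$ is bounded. By (17) and (H3), the marginals of any limit point $Q$ have densities. Integrability of $\iota$, Pinsker's inequality and (17) give (12). The end of the proof of Lemma 4.1 then shows that $\varphi_sQ$ is a product for all $s\ge0$. In particular $Q$ is the product of its marginals, and so has a density. ■

### A.2 Proof of Lemma 4.3

Let $S_k(t)$ be the set of completely mixed strategies in the support of $P^k_t$. Let $\mathcal L_k(t)$ be its linear span, and $r_k(t)$ the dimension of that span. By (3), $\varphi_s$ maps the support of $Q_t$ into that of $Q_{t+s}$. By (3) and weak continuity, the support of $Q_t$ contains $S_1(t)\times S_2(t)$ for $t>0$. Since $Q_0$ is not a point mass, $r_1+r_2\ge3$ at all times.

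Choose $t>0$ at which $r_1+r_2$ is largest. Choose bases of the two spans from $S_1(t)$ and $S_2(t)$, and move each basis vector by the flow, with any partner from the other set. The vectors stay independent for a short time. Hence the maximum is attained throughout an interval $[t,t+s_0]$, and $\mathcal L_k(t+s)\to\mathcal L_k(t)$ as $s\downarrow0$.

Let $x\in S_1(t)$ and $y,y'\in S_2(t)$. The first components of $\varphi_s(x,y)$ and $\varphi_s(x,y')$ lie in $\mathcal L_1(t+s)$. Divide their difference by $s$ and let $s\downarrow0$. This gives $G(x)A(y-y')\in\mathcal L_1(t)$. Writing $*$ for the componentwise product, we deduce that $x*A(y-y')\in\mathcal L_1(t)$.

Consider the algebras $\mathcal A_k=\{w\in\mathbb R^n:w*\mathcal L_k\subseteq\mathcal L_k\}$ at time $t$. We have shown that

$$\mathcal A_1\supseteq\mathbb Re+A(\mathcal L_2\cap E^2),$$

and by regularity the right side has dimension $r_2$. The map $w\mapsto w*x$ embeds $\mathcal A_1$ in $\mathcal L_1$, so $r_2\le\dim\mathcal A_1\le r_1$. Exchanging the players shows that $r_1=r_2=:r\ge2$, that both algebras have dimension $r$, and that $\mathcal L_2=y*\mathcal A_2$.

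A subalgebra of $\mathbb R^n$ containing $e$ consists of the vectors constant on the blocks of some partition. So $\mathcal A_1$ and $\mathcal A_2$ partition the rows and the columns into $r$ blocks each. For a column block $J$, let $y_J$ be $y$ conditioned on $J$. Then $y_J-y\in\mathcal L_2\cap E^2$, so

$$A(y_J-y)\in\mathcal A_1 .\tag{18}$$

Fix an interior orbit $(x(t),y(t))$ of (1) starting in the support of $Q_0$. The argument above applies at every time in an interval, and there are finitely many partitions. So one fixed pair of partitions satisfies (18) along this orbit at uncountably many times. By analyticity it does so at all times.

The orbit has bounded scores, because $L_m$ is conserved. By (5), the time average of $Ay(t)$ therefore approaches $\mathbb Re$. Let $\bar y_J$ be a limit point of the time averages of $y_J(t)$. Then $A\bar y_J\in\mathcal A_1$ for every block $J$.

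The $r$ probability vectors $\bar y_J$ have disjoint supports, while $\mathcal A_1/\mathbb Re$ has dimension $r-1$. So $A$ maps some nonzero combination of them into $\mathbb Re$. By regularity, the only vectors mapped into $\mathbb Re$ are the multiples of $q$. Hence $q$ is a combination of the $\bar y_J$, which forces $\bar y_J=q_J$.

If $r<n$, two distinct rows $i,i'$ lie in one block, and $(Aq_J)_i=(Aq_J)_{i'}$. Since $r\ge2$, the block $J$ is a proper subset, and this contradicts (9). So $r=n$. ■

### A.3 Proof of Lemma 6.1

Fix $k$. Consider first the process on $X$ in which a tagged agent of population $k$ draws all her new partners from $D^{-k}=\bigotimes_{l\ne k}\operatorname{Dir}(m^l)$. This is a time-homogeneous Feller process. It leaves invariant the compact set $X_0=\{x:x^k\in\partial\Delta^k\}$. Steps 1 to 3 show that

$$\langle g^k_m\mid\pi\rangle<0\quad\text{for every invariant probability measure }\pi\text{ on }X_0.\tag{19}$$

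The support of $x^k$ never changes, so we may assume that under $\pi$ it equals a fixed proper subset $\Sigma$ of the actions. Use scores on that face. They lie in a space $E_\Sigma$, and their velocity is the projection of $v^k$ on it. If $\Sigma$ is a singleton, $E_\Sigma$ is a point, to which we give unit Lebesgue measure. The flow preserves Lebesgue measure on $E_\Sigma\times\prod_{l\ne k}E^l$.

Let $\nu$ be the law of $x^k$ under $\pi$. Conditioning on the last jump gives

$$\pi=\int_0^\infty\lambda e^{-\lambda s}\varphi_s(\nu\otimes D^{-k})\,ds .\tag{20}$$

In particular, $\nu$ is invariant under the kernel $\mathcal K$ that describes one complete partnership.

**Step 1: $\nu$ has a density.** By volume preservation, $\mathcal K$ preserves absolute continuity. Let $d=n_k-1$, and consider $d$ successive partnerships with initial partners $z_i$ and durations $\tau_i$. The derivative of the total displacement $\int v^k\,dt$ with respect to $\tau_i$ is $v^k(z_i)+O(\sum_j\tau_j)$. By regularity, the $v^k(z_i)$ form a basis of $E^k$ with positive probability. Taking the durations small shows that $\mathcal K^d(x^k,\cdot)$ has a nonzero absolutely continuous part on $E_\Sigma$ for every $x^k$.

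If $\nu$ had a nonzero singular part, $\nu\mathcal K^d$ would thus have more absolutely continuous mass than $\nu$. But the two measures are equal. So $\nu$ has a density $f$.

**Step 2: the drift is not positive.** The measure $\nu\otimes D^{-k}$ has density

$$\hat f(z)=\text{const}\cdot f(z^k)\exp\Big(-\sum_{l\ne k}L^l_m(z^l)\Big).$$

Draw $z$ from it. Let $\tau$ be an independent exponential time of rate $\lambda$, and put $z'=\varphi_\tau z$. Volume preservation gives $\mathbb E[\hat f(z')/\hat f(z)]\le1$. By (6),

$$\ln\frac{\hat f(z')}{\hat f(z)}=\xi+\gamma,\qquad \xi=\ln f(z'^k)-\ln f(z^k),\qquad\gamma=\int_0^\tau g^k_m(\varphi_sz)\,ds .$$

The variable $\gamma$ is integrable, and $\mathbb E\gamma=\langle g^k_m\mid\pi\rangle/\lambda$ by (20). Since $\xi+\gamma\le e^{\xi+\gamma}-1$, the positive part of $\xi$ is integrable.

The two terms of $\xi$ are almost surely finite and have the same law. Truncate both at $\pm R$. The difference of the truncations has mean zero, and its positive and negative parts increase to those of $\xi$ as $R\to\infty$. So $\xi$ is integrable with mean zero, and

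$$\mathbb E\gamma=\mathbb E(\xi+\gamma)\le\mathbb E\big(e^{\xi+\gamma}-1\big)\le0 .$$

**Step 3: the drift is not zero.** If $\mathbb E\gamma=0$, then $\xi+\gamma=0$ almost surely. So for almost every $s$ we have $\hat f\circ\varphi_s=\hat f$ almost everywhere on $\{\hat f>0\}$. Both functions have integral one, so they agree almost everywhere. By continuity in $s$, the measure $\nu\otimes D^{-k}$ is invariant under the flow.

Let $\bar x$ be the mean of $\nu$, and let $\psi(a^{-k})$ be smooth with compact support. Invariance gives $\mathbb E\sum_{l\ne k}\nabla_l\psi\cdot v^l=0$. By independence and linearity, we may replace $x^k$ by $\bar x$ in each $v^l$. Integration by parts and (6) then give

$$\big\langle\psi\,g^k_m(\bar x,\cdot)\mid D^{-k}\big\rangle=0 .$$

Hence $(|m^k|\bar x-m^k)\cdot v^k\equiv0$, and regularity gives $\bar x=m^k/|m^k|$. This is impossible, because $\bar x$ is supported on $\Sigma$. This proves (19).

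**Step 4: a uniform drift.** There is a $T>0$ such that

$$\mathbb E_x\int_0^Tg^k_m(x(r))\,dr\le-2\quad\text{for all }x\in X_0 .$$

Otherwise, take counterexamples with $T\to\infty$. A limit point of their normalized expected occupation measures is invariant, by the Feller property, and it violates (19).

Now let the partners be drawn from the actual solution. We claim that $\mathcal U$, a bounded $\mathcal B$ and $R_0>0$ can be chosen so that

$$\mathbb E\big[L^k_{m'}(x^k(r+T))-L^k_{m'}(x^k(r))\;\big|\;x(r)\big]\le-1\tag{21}$$

whenever $m'\in\mathcal B$, $L^k_{m'}(x^k(r))\ge R_0$, and the solution lies in $\mathcal U$ during $[r,r+T]$.

The increment in (21) is the integral of $g^k_{m'}$ over this interval. Given the jump times, it is a continuous function of the weights, the starting profile and the finitely many new partners. It is bounded uniformly for bounded weights. If the claim failed, there would be counterexamples with weights tending to $m$, starting profiles tending to a point of $X_0$, and partner laws tending to $D^{-k}$ throughout the interval. By dominated convergence, the expected increments would tend to a number at most $-2$, a contradiction.

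**Step 5: the tail bound.** For integers $j\ge0$ with $s+jT\le t$, put

$$Y_j=L^k_{m'}(x^k(s+jT)),\qquad U_j=Y_j-\max\{Y_0-j/2,\;R_0\}.$$

Then $U_0\le0$, and the increments of $U_j$ are bounded in modulus by a constant $b_0$. If $U_j\ge0$, then $Y_j\ge R_0$, so by (21) the next increment has conditional mean at most $-\frac12$. For a small $\theta>0$ depending only on $b_0$, it follows that

$$\mathbb E\,e^{\theta U_{j+1}}\le(1-\theta/4)\,\mathbb E\,e^{\theta U_j}+e^{\theta b_0}.$$

So $\mathbb Ee^{\theta U_j}$ is bounded by a constant depending only on $b_0$. Over the last incomplete interval, $L^k_{m'}$ changes by a bounded amount. With $\kappa=1/(2T)$ we obtain

$$L^k_{m'}(x^k(t))\le\big(Y_0-\kappa(t-s)\big)_++U,$$

where $U\ge0$ and $\mathbb EU^2\le C_1$ for a constant independent of $s$, $t$ and $m'$. Therefore

$$\big(L^k_{m'}(x^k(t))-2R\big)_+\le\big(Y_0-R-\kappa(t-s)\big)_++U^2/R .$$

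Taking expectations gives (15). There are finitely many populations, so the neighbourhoods and constants can be chosen to serve for all $k$. ■
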